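# A short proof of the stationarity bound for linearly constrained generating set search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolda, Lewis, and Torczon bounded a first-order stationarity measure in terms of the step-length parameter at unsuccessful iterations of linearly constrained generating set search. Their theorem assumes that this parameter is small, that the search directions conform uniformly to the nearby constraints, and that the gradient is Lipschitz on a bounded feasible level set. We give a short, self-contained proof under the same hypotheses. One extremal choice, that of a vector at which as many inequalities as possible are binding, replaces their sequence of estimates for cones. As in the original theorem, the constraints may be degenerate and the constant does not depend on their right-hand side.

## 1. Introduction

The subject of this paper is generating set search (GSS), a family of derivative-free methods, applied to the problem

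$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & Ax\le b.\end{array}\tag{1.1}
$$

The matrix $A$ is $m\times n$, and $f$ is differentiable at each point of $\Omega=\{x \mid Ax\le b\}$.

Convergence of such methods to Karush–Kuhn–Tucker (KKT) points was established in [6, 7]. Kolda, Lewis, and Torczon [4, 5] then showed that the step-length parameter $\Delta_k$ controls a stationarity measure $\chi(x_k)$ at unsuccessful iterations. Their hypotheses, recalled in §§3–4, are uniformly conforming search directions, small $\Delta_k$, and a Lipschitz gradient on a bounded feasible level set. Later work treats randomized directions [2] and polling sets that contain directions outside the approximate tangent cone [9].

We give a simpler proof of their main result, [4, Theorem 4.4]. Its difficulty is geometric. An unsuccessful iteration bounds only the part of $-\nabla f(x_k)$ that lies in an approximate tangent cone, so one must show that the remaining part contributes little to $\chi(x_k)$.

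The argument in [4] starts from a uniform angle bound for finitely generated cones, whose proof is referred to [6, Corollary 10.4]. It applies that bound to the cones generated by constraint normals, and then uses Moreau's decomposition for both the gradient and the step [4, Propositions A.1–A.3]. One could instead invoke Hoffman's error bound [3, 8], but that also leaves the difficulty in a cited theorem.

We prove the required estimate, Proposition A.1, directly from the defining inequalities. The proof involves no angle bound for the normals, no normal cone, no multipliers, and no linear independence. The only outside facts used in this paper are elementary calculus and the existence of a unique nearest point in a nonempty closed convex set.

The estimate itself is known: it follows from [4, Proposition A.2] and from [3]. Moving along a ray until one more constraint binds is also a classical device, used to find optimal vertices in linear programming [1, Chapter 2]. Our contribution is to observe that this device, applied to one particular ray, gives the whole estimate. The tangential bound in Theorem 4.3 follows the outline of [4], and our final step of adding two bounds is the one in [4, Theorem B.2].

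Notation is fixed in §2, and the algorithms are described in §3. The theorem is proved in §4, using the geometric estimate in Appendix A. Appendix B, which the theorem does not need, identifies the best constant in that estimate.

## 2. Notation and geometric quantities

All norms are Euclidean, and $a_i^T$ is row $i$ of $A$. Deleting zero rows and scaling constraints by positive numbers changes neither $\Omega$ nor the cones used in [4]. We therefore assume $\|a_i\|=1$ for all $i$.

The distance from $x\in\Omega$ to the $i$th constraint hyperplane is then $b_i-a_i^Tx$. For $\varepsilon\ge0$, the nearby constraints and the approximate tangent cone are

$$
I(x,\varepsilon)=\{i \mid b_i-a_i^Tx\le\varepsilon\},\qquad
T(x,\varepsilon)=\{y \mid a_i^Ty\le0\ \text{ for all } i\in I(x,\varepsilon)\}.
$$

For $T=T(x,\varepsilon)$ and $v\in\mathbb R^n$, let $v_T$ be the point of $T$ nearest to $v$. Comparing $v_T$ with the points $0$ and $v_T+ty$ of $T$, where $y\in T$ and $t\downarrow0$, gives

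$$
\|v-v_T\|\le\|v\|,\qquad (v-v_T)^Ty\le0\quad\text{for all } y\in T. \tag{2.1}
$$

The stationarity measure, which vanishes exactly at the KKT points of (1.1), is

$$
\chi(x)=\max\{-\nabla f(x)^Tw \mid x+w\in\Omega,\ \|w\|\le1\}.
$$

We need one constant associated with $A$. For each $J\subseteq\{1,\dots,m\}$ for which the system

$$
a_j^Tz=1\quad\text{for all } j\in J \tag{2.2}
$$

is solvable, let $z_J$ be its shortest solution. In particular, $z_\emptyset=0$. Set

$$
R=\max_J\|z_J\|.
$$

This is a maximum of finitely many numbers, and it depends only on $A$.

## 3. GSS algorithms with linear constraints

A GSS method starts from $x_0\in\Omega$ and $\Delta_0>0$. It uses a threshold $\varepsilon_*>0$ and a nonnegative forcing function $\rho$, which may be identically zero.

At iteration $k$, the method chooses a finite set of directions $\mathcal D_k=\mathcal G_k\cup\mathcal H_k$. Each $d\in\mathcal D_k$ is assigned a trial point $x_k+\tilde\Delta d$ with $\tilde\Delta\in[0,\Delta_k]$. There are two outcomes.

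- The iteration is *successful* if some feasible trial point has value below $f(x_k)-\rho(\Delta_k)$. Such a point becomes $x_{k+1}$, and $\Delta_{k+1}\ge\Delta_k$.
- Otherwise the iteration is *unsuccessful*. Then $x_{k+1}=x_k$ and $0<\Delta_{k+1}<\Delta_k$.

Every iterate thus lies in $\mathcal F=\{x\in\Omega \mid f(x)\le f(x_0)\}$. The three conditions below are Conditions 1, 2, and 6 of [4].

### 3.1. The search directions

**Condition 1.** There is $c_{\min}>0$ such that, for every $k$ and every $\varepsilon\in[0,\varepsilon_*]$, some $\mathcal G\subseteq\mathcal G_k$ generates the cone $T=T(x_k,\varepsilon)$ and satisfies

$$
\max_{d\in\mathcal G}\frac{v^Td}{\|d\|}\ge c_{\min}\|v_T\|\quad\text{whenever } v_T\ne0 .
$$

The displayed inequality spells out the hypothesis written $c_{A.1}(\mathcal G)\ge c_{\min}$ in [4].

**Condition 2.** There are $\beta_{\min},\beta_{\max}>0$ with $\beta_{\min}\le\|d\|\le\beta_{\max}$ for every $k$ and every $d\in\mathcal G_k$.

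### 3.2. The steps

**Condition 3.** Whenever $x_k+\Delta_kd$ is feasible, it is the trial point assigned to $d$.

At an unsuccessful iteration, this condition gives

$$
f(x_k+\Delta_kd)+\rho(\Delta_k)\ge f(x_k)\quad\text{for all } d\in\mathcal G_k\text{ with } x_k+\Delta_kd\in\Omega. \tag{3.1}
$$

## 4. Stationarity results

The assumptions on $f$ are those of [4].

**Assumption 4.1.** $\mathcal F$ is a bounded set.

**Assumption 4.2.** For some $M>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|$ for all $x,y\in\mathcal F$.

Together they give a number $\gamma$ with $\|\nabla f(x)\|\le\gamma$ on $\mathcal F$. We first bound the tangential part of the negative gradient.

**Theorem 4.3** (Theorem 4.3 of [4]). *Let Conditions 1–3 and Assumption 4.2 hold. If iteration $k$ is unsuccessful and $\Delta_k\beta_{\max}\le\varepsilon\le\varepsilon_*$, then*

$$
\big\|[-\nabla f(x_k)]_{T(x_k,\varepsilon)}\big\|\le\frac1{c_{\min}}\left(M\Delta_k\beta_{\max}+\frac{\rho(\Delta_k)}{\Delta_k\beta_{\min}}\right).
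$$

*Proof.* Write $x=x_k$, $\Delta=\Delta_k$, $v=-\nabla f(x)$, and $T=T(x,\varepsilon)$. We may suppose $v_T\neq0$. Condition 1 provides $d\in\mathcal G_k\cap T$ with $c_{\min}\|v_T\|\,\|d\|\le v^Td$.

The point $x+td$ is feasible for $0\le t\le\Delta$. Indeed, $a_i^Td\le0$ for $i\in I(x,\varepsilon)$, while $t\,a_i^Td\le\varepsilon<b_i-a_i^Tx$ for all other $i$. By (3.1), the function

$$
\psi(t)=f(x+td)+t\rho(\Delta)/\Delta
$$

satisfies $\psi(\Delta)\ge\psi(0)$. It therefore attains its minimum over $[0,\Delta]$ at some $s<\Delta$, where $\psi'(s)\ge0$. Also $x+sd\in\mathcal F$, since $f(x+sd)\le\psi(s)\le\psi(0)=f(x)$. Hence

$$
v^Td\le v^Td+\psi'(s)=\big(\nabla f(x+sd)-\nabla f(x)\big)^Td+\frac{\rho(\Delta)}{\Delta}\le M\Delta\|d\|^2+\frac{\rho(\Delta)}{\Delta}.
$$

Divide by $c_{\min}\|d\|$ and apply Condition 2. ∎

The proof in [4] uses a mean value point in place of $s$. Such a point need not lie in $\mathcal F$, the only set on which the Lipschitz bound is assumed. Taking a minimizer avoids this difficulty.

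We now come to the main theorem.

**Theorem 4.4** (Theorem 4.4 of [4]). *Let Conditions 1–3 and Assumptions 4.1–4.2 hold. If iteration $k$ is unsuccessful and $\Delta_k\beta_{\max}\le\varepsilon_*$, then*

$$
\chi(x_k)\le c\left(M\Delta_k\beta_{\max}+\frac{\rho(\Delta_k)}{\Delta_k\beta_{\min}}\right),\qquad c=\frac1{c_{\min}}+\frac{\gamma R}{M}.
$$

*In particular, $c$ depends only on $A$, $c_{\min}$, $\gamma$, and $M$.*

*Proof.* Put $\varepsilon=\Delta_k\beta_{\max}$, $T=T(x_k,\varepsilon)$, and $v=-\nabla f(x_k)$. If $x_k+w\in\Omega$ and $\|w\|\le1$, then Proposition A.1 gives

$$
v^Tw=v_T^Tw+(v-v_T)^Tw\le\|v_T\|+\gamma R\,\Delta_k\beta_{\max}.
$$

Maximize over $w$ and bound $\|v_T\|$ by Theorem 4.3. Since $\rho\ge0$, the result follows. ∎

## 5. Conclusions

The bound on $\chi(x_k)$ is the sum of two terms. The tangential term comes from minimizing a function of one variable along a failed search direction. The other term comes from the finiteness of the family of linear systems (2.2), and requires no further theory of polyhedra.

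The proof of Theorem 4.4 uses Condition 1 only at $\varepsilon=\Delta_k\beta_{\max}$. It therefore also covers methods that generate just this one cone at each iteration (compare [5]). If in addition $\rho(t)=o(t)$, the theorem shows that $\chi(x_k)\to0$ along every sequence of unsuccessful iterations on which $\Delta_k\to0$.

## Appendix A. A geometric result on polyhedra

The next proposition says that $v-v_T$ has a small inner product with every feasible step, however long the step is.

**Proposition A.1.** *Let $x\in\Omega$, $\varepsilon>0$, and $T=T(x,\varepsilon)$. For every $v\in\mathbb R^n$ and every $w$ with $x+w\in\Omega$,*

$$
(v-v_T)^Tw\le\varepsilon R\,\|v\|. \tag{A.1}
$$

*Proof.* Put $h=v-v_T$ and $I=I(x,\varepsilon)$. Consider the vectors $u$ such that

$$
h^Tu\ge h^Tw\qquad\text{and}\qquad a_i^Tu\le\varepsilon\quad\text{for all } i\in I. \tag{A.2}
$$

One of them is $w$, since $a_i^Tw\le b_i-a_i^Tx\le\varepsilon$ for $i\in I$. Choose one for which $J=\{i\in I \mid a_i^Tu=\varepsilon\}$ has the most elements. Then $u/\varepsilon$ solves (2.2), so $z_J$ is defined, and

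$$
y=u-\varepsilon z_J
$$

satisfies $a_j^Ty=0$ for all $j\in J$.

Suppose $h^Ty>0$. Then $y\notin T$ by (2.1), so $a_i^Ty>0$ for some $i\in I\setminus J$. Increase $t$ from $0$ until $a_i^T(u+ty)=\varepsilon$ first holds for an index $i\in I\setminus J$. The vector $u+ty$ satisfies (A.2), keeps the equalities indexed by $J$, and has at least one more. This contradicts the choice of $u$.

Thus $h^Ty\le0$. Since $\|h\|\le\|v\|$ by (2.1),

$$
h^Tw\le h^Tu\le\varepsilon\,h^Tz_J\le\varepsilon R\,\|v\|.\qquad∎
$$

This completes the proof of Theorem 4.4.

## Appendix B. The best geometric constant

The constant $R$ was chosen for ease of proof and need not be the smallest possible. The same argument also leads to the smallest one. Assume $m\ge1$. For each $J$ for which the inequalities

$$
a_j^Tz\ge1\quad\text{for all } j\in J \tag{B.1}
$$

are solvable, let $z_J^*$ be their shortest solution, and put $R_*=\max_J\|z_J^*\|$. This is the expression of Peña, Vera, and Zuluaga for Hoffman's constant when residuals are measured in the maximum norm [8, Proposition 1]. We do not use their result.

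**Proposition B.1.** *Inequality (A.1) holds with $R_*$ in place of $R$. For the given $A$, no smaller constant is valid for all $b$.*

*Proof.* Keep $h$ and $I$ as above, and let $P=\{u \mid a_i^Tu\le\varepsilon\text{ for all } i\in I\}$. The proof of Proposition A.1 works for any $w\in P$, and its argument for $y$ applies equally to $-y$. Hence for each $w\in P$ there are $u\in P$ and $J$ with $h^Tw\le h^Tu=\varepsilon h^Tz_J$. There are finitely many sets $J$, so $u\mapsto h^Tu$ attains a maximum on $P$.

Let $u$ be a maximizer, let $J$ index the inequalities of $P$ that bind at $u$, and put $y=u-\varepsilon z_J^*$. Then $a_j^Ty\le0$ for $j\in J$, so $u+ty\in P$ for small $t>0$. Maximality gives $h^Ty\le0$, and therefore $h^Tu\le\varepsilon R_*\|v\|$. This proves the first claim.

For the second, take $z=z_J^*$ of norm $R_*$ and let $K=\{j\in J \mid a_j^Tz=1\}$. Set $b_i=1$ for $i\in K$ and $b_i=2+\|z\|$ otherwise. With $x=0$, $\varepsilon=1$, and $v=w=z$, both $x$ and $x+w$ are feasible, and $I(x,\varepsilon)=K$.

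If $y\in T(x,\varepsilon)$, then $z-ty$ solves (B.1) for small $t>0$. Since $z$ is the shortest solution, $z^Ty\le0$. It follows that $v_T=0$, so the left side of (A.1) equals $\|z\|^2=\varepsilon R_*\|v\|$. ∎

Proposition A.2 of [4] yields (A.1) with a constant $c_{A.2}(A)$, so $R_*\le c_{A.2}(A)$. Theorem 4.4 thus holds with $c=1/c_{\min}+\gamma R_*/M$. This is no larger than the constant $\max\{2/c_{\min},\,2\gamma c_{A.2}(A)/M\}$ obtained in [4].

## References

[1] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*, Athena Scientific, Belmont, MA, 1997.

[2] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Computational Optimization and Applications, 72 (2019), pp. 525–559.

[3] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, 49 (1952), pp. 263–265.

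[4] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, preprint version of [5]. Statement numbers cited here refer to this version.

[5] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 943–968.

[6] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM Journal on Optimization, 10 (2000), pp. 917–941.

[7] S. Lucidi, M. Sciandrone, and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Mathematical Programming, 92 (2002), pp. 37–59.

[8] J. Peña, J. Vera, and L. F. Zuluaga, *New characterizations of Hoffman constants for systems of linear constraints*, arXiv:1905.02894, version of January 2020.

[9] L. Roberts and C. W. Royer, *Polling set construction and worst-case complexity for direct search under polyhedral convex constraints*, preprint, Optimization Online, May 2026.
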